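# MEASURE SOLUTIONS OF SYSTEMS OF INEQUALITIES AND THE AXIOM OF CHOICE

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* Primary 46A22, 03E25; Secondary 03E35, 28C15, 49J35.

## 1. Introduction and a dichotomy for definable compact sets

Given nonempty compact Hausdorff spaces $X$, $Y$ and real functions $f_i\in C(X)$, $g_i\in C(Y)$, consider the system

$$\int_X f_i\,d\mu\le\int_Y g_i\,d\nu,\qquad i\in I,\tag{1.1}$$

in unknown probability measures $\mu$, $\nu$. Call it *consistent* if

$$\min_X\sum_{k=1}^n\lambda_kf_{i_k}\le\max_Y\sum_{k=1}^n\lambda_kg_{i_k}\tag{1.2}$$

whenever $i_1,\dots,i_n\in I$ and $\lambda_1,\dots,\lambda_n\ge0$. Liu [13, Theorem 2] proved the following statement and based minimax and Lagrangian duality theorems on it.

**(MS)** *Every consistent system* (1.1) *has a solution.*

By a probability measure on $X$ we mean a linear functional on $C(X)$ dominated by $f\mapsto\max f$, and $P(X)$ is the set of these. Under the principle of dependent choice (DC), the Riesz theorem identifies them with the Radon probability measures.

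Liu obtains (MS) from the theorem of Mazur and Orlicz [15], which Pták's argument [19] shows to be equivalent in ZF to the Hahn–Banach theorem (HB). We ask whether this derivation can be reversed, or whether, at the other extreme, DC alone suffices for (MS). Both are plausible. HB is equivalent to the existence of a finitely additive probability on every nontrivial Boolean algebra [14], and this too is a system of linear inequalities for a measure. On the other hand, compactness is a hypothesis of (MS), and it might do the work usually done by choice.

We show that neither is the case.

- (MS) holds in Solovay's model constructed over $L$, and in a similar model obtained by adding Cohen reals (Theorem 3). Hence, if ZF is consistent, ZF + DC + (MS) does not imply HB. If an inaccessible cardinal is consistent, it does not even yield a nonmeasurable set, as HB does [5].
- In these two models the Mazur–Orlicz theorem holds for a sublinear functional $q$ exactly when $q$ does not dominate the $\ell^1$-norm on the span of a family of vectors indexed by the continuum (Theorem 2).
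- If ZF is consistent, (MS) is not provable in ZF + DC. It can fail together with dependent choice of any prescribed length (Theorem 4).

Earlier work on the Hahn–Banach theorem without choice uses either a well-orderable dense set or special geometry. For continuous sublinear functionals the theorem is provable in ZF on Hilbert spaces and on $c_0(I)$ [6], on uniformly convex Banach spaces with Gâteaux differentiable norm [4], and on uniformly smooth Banach spaces [1]. Related compactness theorems are in [16]. Blackadar and Farah [3] treat separable C\*-algebras, and from a failure of countable choice they construct a commutative C\*-algebra with noncompact state space, which however is not of the form $C(X)$. We know of no earlier result deciding the question above for arbitrary compact $X$.

The Mazur–Orlicz theorem is treated in Section 2, the existence of measure solutions in Section 3, and the counterexample in Section 4. The rest of this section describes the first two models and proves the dichotomy (Theorem 1) on which Sections 2 and 3 rest.

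Let $(\kappa,\mathbb P)$ be one of the following:

- $\kappa=\omega_1^L$, and $\mathbb P$ is the set of finite partial functions from $\kappa\times\omega$ to $2$;
- $\kappa$ is inaccessible in $L$, and $\mathbb P$ is the Lévy collapse $\mathrm{Coll}(\omega,<\kappa)$.

Let $G$ be $\mathbb P$-generic over $L$. *In Sections 1–3 we argue in $L[G]$, where the axiom of choice holds, unless we say otherwise.* A set is *definable* if it is definable from a countable sequence of ordinals, and $N$ is the class of hereditarily definable sets. This is a model of ZF + DC which contains all reals and all definable subsets of $N$. In the second case it is Solovay's model [21], in which every set of reals is Lebesgue measurable and has the Baire property.

A poset is *small* if it belongs to $L$ and has size less than $\kappa$ there. A *parameter* is a filter $z\in L[G]$ on a small poset which is generic over $L$. We write $\mathrm{OD}_z$ for the class of sets definable from $z$ and ordinals. It contains $L[z]$, consists of definable sets, and has a canonical well-ordering. If $u$ is generic over $L[z]$ on a small poset, then the pair $(z,u)$ is again a parameter. We use two standard facts (see [21] and [11, Chapter 26]).

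**(F1)** Each countable sequence of elements of $L$ lies in $L[G|\beta]$ for some $\beta<\kappa$. Thus each definable set is $\mathrm{OD}_{G|\beta}$ for all large $\beta<\kappa$. For $\alpha<\beta$, the model $L[G|\beta]$ is a generic extension of $L[G|\alpha]$ by a small poset.

**(F2)** For every parameter $z$, the model $L[G]$ is a $\mathbb P$-generic extension of $L[z]$. In particular, each condition of a small poset lies in a filter generic over $L[z]$.

In the Cohen case, (F2) holds because some $L[G|\beta]$ is an extension of $L[z]$ by a countable poset, and the remaining Cohen reals absorb that poset.

The next two propositions are also standard. For this way of using mutual genericity see [12] and [23].

PROPOSITION 1. *Let $z$ be a parameter, $Q$ a small poset, and $\mathcal A$ an $\mathrm{OD}_z$ set of filters on $Q$ generic over $L[z]$. Each $u\in\mathcal A$ contains a condition $p$ such that every filter on $Q$ which contains $p$ and is generic over $L[z]$ belongs to $\mathcal A$.*

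PROOF. Let $u\in\mathcal A$ be expressed by a formula $\varphi(u,z,\xi)$, with $\xi$ an ordinal. By (F2) and the weak homogeneity of $\mathbb P$, a generic $u$ satisfies it if and only if, in $L[z,u]$, the poset $\mathbb P$ forces $\varphi(\check u,\check z,\check\xi)$. Apply the forcing theorem for $Q$ over $L[z]$ to this last statement. ∎

PROPOSITION 2. *For every parameter $z$ and small poset $Q$ there is a definable family $\{u_t\}_{t\in2^\omega}$ of filters on $Q$ such that $u_{t_1}\times\dots\times u_{t_k}$ is generic over $L[z]$ whenever $t_1,\dots,t_k$ are distinct, and $\{t:p\in u_t\}$ is open for each $p\in Q$.*

PROOF. Consider the maps $r:2^{\le n}\to Q$, $n<\omega$, with $r(s')\le r(s)$ for $s'\supseteq s$. Ordered by extension, they form a small poset. Let $D\in L[z]$ be dense and open in $Q^k$, and let $m<\omega$. Any $r$ extends to a map of height $n\ge m$ with $(r(s_1),\dots,r(s_k))\in D$ for all distinct $s_1,\dots,s_k\in2^n$, since the finitely many tuples can be handled one after another. Let $r:2^{<\omega}\to Q$ be the union of a filter generic over $L[z]$, and let $u_t$ be generated by the conditions $r(t|n)$, $n<\omega$. ∎

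Let $a<b$. A family $\{h_t\}$ of real functions on a set $C$ is *$(a,b)$-independent* if, for any disjoint finite sets $A$, $B$ of indices, some $x\in C$ has $h_t(x)\le a$ for $t\in A$ and $h_t(x)\ge b$ for $t\in B$. This is the notion behind Rosenthal's dichotomy for sequences [20], which Horowitz and Todorcevic [9] extended to arbitrary sequences of functions on sets of reals in Solovay's model. The dichotomy we need concerns the existence of definable points.

THEOREM 1. *Let $I\in N$ and let $C\subset\mathbb R^I$ be nonempty, compact and definable. Then at least one of the following holds:*

(I) *$C$ has a point in $N$.*

(II) *There are $a<b$ and a family $\{i_t\}_{t\in2^\omega}\in N$ of elements of $I$ such that the functions $x\mapsto x(i_t)$ are $(a,b)$-independent on $C$.*

PROOF. Choose $z=G|\alpha$ so that $I$ and $C$ are $\mathrm{OD}_z$. Run through the closed $\mathrm{OD}_z$ subsets of $C$ in their canonical order, and keep a set if it meets the intersection of $C$ with the sets kept before. By compactness the intersection $M$ of all kept sets is nonempty. It is $\mathrm{OD}_z$, and each closed $\mathrm{OD}_z$ subset of $C$ either contains it or misses it. Consequently

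$$\text{every nonempty relatively open }\mathrm{OD}_z\text{ subset of }M\text{ equals }M.\tag{1.3}$$

If $M=\{x\}$, then $x$ is a definable subset of $I\times\mathbb R$, and (I) holds. Otherwise there are $i\in I$ and rationals $a<b$ such that $x(i)<a$ at some point of $M$ and $x(i)>b$ at another. By (F1), $i=F(u^0)$, where $u^0$ is generic over $L[z]$ on a small poset $Q$ and $F$ is an $\mathrm{OD}_z$ function on the set $\mathcal G$ of all such filters. By Proposition 1, after restricting $Q$ below a condition, we may assume that for every $u\in\mathcal G$ we have $F(u)\in I$ and both sets

$$U^-(u)=\{x\in M:x(F(u))<a\},\qquad U^+(u)=\{x\in M:x(F(u))>b\}$$

are nonempty.

*Claim. Let $v$ be generic over $L[z]$ on a small poset, let $W\subset M$ be nonempty and $\mathrm{OD}_{z,v}$, and let $u\in\mathcal G$ be generic over $L[z,v]$. Then $W$ meets both $U^-(u)$ and $U^+(u)$.*

Write $U$ for $U^-$ or $U^+$, and suppose that $W\cap U(u)=\emptyset$. Proposition 1, with parameter $(z,v)$, gives $p\in u$ such that

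$$W\cap U(u')=\emptyset\quad\text{for all }u'\ni p\text{ generic over }L[z,v].\tag{1.4}$$

The union of the sets $U(u')$ over all $u'\in\mathcal G$ containing $p$ is nonempty, relatively open and $\mathrm{OD}_z$. By (1.3) it is $M$. Hence there are $u_1,\dots,u_n$ with

$$p\in u_j\in\mathcal G\quad(1\le j\le n),\qquad M=U(u_1)\cup\dots\cup U(u_n).\tag{1.5}$$

These filters need not be generic over $L[z,v]$, so we move them. By (F1) there are a filter $w$, generic over $L[z]$ on a small poset $R$, and names $\dot u_j\in L[z]$ with $u_j=\dot u_j[w]$. By Proposition 1 there is $r\in w$ such that (1.5) holds for $u'_j=\dot u_j[w']$ whenever $w'\ni r$ is generic over $L[z]$. Use (F2) to choose such a $w'$ generic over $L[z,v]$.

By the product lemma $v$ is generic over $L[z,w']$, and so over each $L[z,u'_j]$. By the product lemma again, each $u'_j$ is generic over $L[z,v]$. Now (1.4) says that $W$ misses every member of a cover of $M$. This contradiction proves the claim.

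Take $\{u_t\}$ from Proposition 2 and put $i_t=F(u_t)$. This family is a definable subset of $2^\omega\times I$, so it lies in $N$. For distinct $t_1,\dots,t_k$ and arbitrary signs, the set

$$U^{\pm}(u_{t_1})\cap\dots\cap U^{\pm}(u_{t_k})$$

is nonempty. This follows by induction on $k$ from the claim, with $v=u_{t_1}\times\dots\times u_{t_{k-1}}$. Thus (II) holds. ∎

## 2. The theorem of Mazur and Orlicz in $N$, with applications

We first record two consequences of Propositions 1 and 2. The first is classical (see [21], [18]).

LEMMA 1. *No definable finitely additive function $m:\mathcal P(\omega)\to\mathbb R$ vanishes on the finite sets and has $m(\omega)=1$. In particular* HB *fails in $N$.*

PROOF. Let $m$ be $\mathrm{OD}_z$, and let $c,c'\subset\omega$ be Cohen generic over $L[z]$. Suppose $m(c)<r$ with $r$ rational. By Proposition 1 the same inequality holds for all generic sets sharing a certain initial segment with $c$. One of them is a finite modification of $c'$, so $m(c')<r$. Hence $m$ is constant on the generic sets. But $\omega$ splits both into two and into three generic sets, namely the fibres of generic maps $\omega\to2$ and $\omega\to3$. The constant would be both $1/2$ and $1/3$. Finally, HB in $N$ would give a Banach limit, and hence such a function. ∎

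LEMMA 2. *Let $\varphi:2^\omega\to\mathbb R$ and $R_j\subset(2^\omega)^{n_j}$, $j<\omega$, be definable. There is a continuous injection $c:2^\omega\to2^\omega$ such that $\varphi\circ c$ is bounded and, for each $j$, the tuples $(t_1,\dots,t_{n_j})$ with distinct entries and $(c(t_1),\dots,c(t_{n_j}))\in R_j$ form an open set.*

PROOF. Choose $z$ such that $\varphi$ and all $R_j$ are $\mathrm{OD}_z$. By Proposition 1 there is $p\in2^{<\omega}$ such that $\varphi$ is bounded on the reals which extend $p$ and are Cohen generic over $L[z]$. Apply Proposition 2 to the poset $Q$ of finite extensions of $p$, and put $c(t)=\bigcup u_t$. This map is continuous, and it is injective because mutually generic reals differ. The last assertion follows from Proposition 1 for $Q^{n_j}$, since for each condition the set of $t$ such that $u_t$ contains it is open. ∎

Let $q$ be a sublinear functional on a real vector space $E$, and let $D(q)\subset\mathbb R^E$ be the set of linear functionals $\ell\le q$. An *$\ell^1$-family for $q$* is a family $\{y_t\}_{t\in2^\omega}$ in $E$ such that

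$$q\Big(\sum_t\lambda_ty_t\Big)\ge\sum_t|\lambda_t|\tag{2.1}$$

for all finitely supported real families $\{\lambda_t\}$.

LEMMA 3. *Suppose that $E,q\in N$ and that $N$ contains no $\ell^1$-family for $q$. Then every nonempty closed definable subset $C$ of $D(q)$, the latter computed in $L[G]$, has a point in $N$.*

PROOF. By Tychonoff's theorem $C$ is compact. If it has no point in $N$, Theorem 1 gives a family $\{e_t\}\in N$ in $E$ whose evaluations are $(a,b)$-independent on $C$. Put

$$y_t=\frac{e_{0t}-e_{1t}}{b-a},$$

where $0t$ and $1t$ denote concatenations. Given finitely many numbers $\lambda_t$, independence provides $\ell\in C$ with $\lambda_t\ell(y_t)\ge|\lambda_t|$ for each of them. Since $\ell\le q$, (2.1) follows, contrary to the hypothesis. ∎

THEOREM 2. *In $N$, the following statements about a sublinear functional $q$ on a real vector space $E$ are equivalent:*

(I) *Whenever maps $\tau:S\to E$ and $\beta:S\to\mathbb R$ satisfy*

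$$\sum_{k=1}^n\lambda_k\beta(s_k)\le q\Big(\sum_{k=1}^n\lambda_k\tau(s_k)\Big)\tag{2.2}$$

*for all $n$, all $s_k\in S$ and all $\lambda_k\ge0$, there is a linear $\ell\le q$ with $\beta\le\ell\circ\tau$.*

(II) *Every linear functional on a subspace of $E$ which is dominated by $q$ extends to a linear $\ell\le q$ on $E$.*

(III) *There is no $\ell^1$-family for $q$.*

*When they hold, $D(q)$ is compact in $N$ in the topology of pointwise convergence.*

PROOF. For (I) ⇒ (II), let $\tau$ be the inclusion of the subspace and $\beta$ the given functional.

For (II) ⇒ (III), suppose that $\{y_A\}_{A\subset\omega}\in N$ is an $\ell^1$-family. By (2.1) its members are linearly independent. On their span define $\ell_n$ by $\ell_n(y_A)=1_A(n)$. Then $\ell_n\le q$, again by (2.1). The limit $\lim_n\ell_n$ is linear and dominated by $q$ on the subspace where it exists. Let $\ell\in N$ extend it. That subspace contains $y_\omega$, each $y_A$ with $A$ finite, and $y_{A\cup B}-y_A-y_B$ for disjoint $A$, $B$, and the limits at these vectors are $1$, $0$ and $0$. So $m(A)=\ell(y_A)$ contradicts Lemma 1.

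For (III) ⇒ (I), let $\tau,\beta\in N$ satisfy (2.2). Statement (I) holds for every $q$ in ZFC, being the theorem of Mazur and Orlicz. Therefore in $L[G]$ the set $\{\ell\in D(q):\beta\le\ell\circ\tau\}$ is nonempty. It is closed and definable, and Lemma 3 applies.

Finally assume (III), and let $\mathcal F\in N$ be a family of closed subsets of $D(q)\cap N$ with the finite intersection property. In $L[G]$, the closures of its members in $D(q)$ have nonempty definable intersection. By Lemma 3 this intersection has a point in $N$. That point belongs to each member of $\mathcal F$, since the members are relatively closed. ∎

Our first application is to Liu's form of the Mazur–Orlicz theorem.

COROLLARY 1. *The following holds in $N$. For $j=1,2$ let $q_j$ be a sublinear functional on $E_j$ with no $\ell^1$-family, and let $\tau_j:S\to E_j$. If*

$$-q_1\Big(-\sum_k\lambda_k\tau_1(s_k)\Big)\le q_2\Big(\sum_k\lambda_k\tau_2(s_k)\Big)\tag{2.3}$$

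*for all finite choices of $s_k\in S$ and $\lambda_k\ge0$, then there are linear $\ell_j\le q_j$ with $\ell_1\circ\tau_1\le\ell_2\circ\tau_2$.*

PROOF. In ZFC, (2.3) implies the conclusion for arbitrary $q_1$, $q_2$ [13, Theorem 1]. So in $L[G]$ the set $C$ of solutions $(\ell_1,\ell_2)$ is nonempty, compact and definable. By Lemma 3 its first projection contains some $\ell_1\in N$. The section of $C$ at $\ell_1$ is nonempty, closed and definable, so it contains some $\ell_2\in N$. ∎

Gale's duality theorem [8], [13, Theorem 6] is the following assertion about a normed space $E$.

**(G)** If $g$ is concave on a convex set $M\subset E$, $x\in M$, $\sigma\ge0$, and $g(y)-g(x)\le\sigma\|y-x\|$ on $M$, then some linear functional $\xi$ of norm at most $\sigma$ satisfies $g(y)-g(x)\le\xi(y-x)$ on $M$.

COROLLARY 2. *In $N$, the following are equivalent for a real Banach space $E$:*

(a) *$E$ has no subspace isomorphic to $\ell^1(\mathbb R)$.*

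(b) *Every continuous sublinear functional on $E$ satisfies* (I) *of Theorem* 2.

(c) *$E$ satisfies* (G).

PROOF. Suppose that $q\le K\|\cdot\|$ has an $\ell^1$-family. By Lemma 2, with $\varphi(t)=\|y_t\|$, it has a norm bounded one. The closed span of that family is isomorphic to $\ell^1(\mathbb R)$. So (a) ⇒ (b) by Theorem 2.

For (b) ⇒ (c), take $q=\sigma\|\cdot\|$, $S=M$, $\tau(y)=y-x$ and $\beta(y)=g(y)-g(x)$. Concavity gives (2.2).

Applied with $M$ a subspace, $g$ linear, $x=0$ and $\sigma=1$, (G) gives (II) of Theorem 2 for the norm. The norm then has no $\ell^1$-family, which excludes a copy of $\ell^1(\mathbb R)$. So (c) ⇒ (a). ∎

## 3. The main theorem (existence of measure solutions)

Throughout this section $X\in N$ is a nonempty space which is compact in $N$, and $C(X)$ is computed in $N$. The space need not be compact in $L[G]$. We shall show that $C(X)$ never contains the obstruction found in Theorem 2.

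LEMMA 4. *No family $\{h_A\}_{A\subset\omega}\in N$ of continuous functions on $X$ is $(a,b)$-independent.*

PROOF. Suppose otherwise. For finite $\mathcal F\subset\mathcal P(\omega)$ and $n<\omega$, let $K(\mathcal F,n)$ be the set of $x$ such that, for all $A\in\mathcal F$,

$$h_A(x)\ge b\ \text{ if }n\in A,\qquad h_A(x)\le a\ \text{ if }n\notin A.$$

These sets are closed and nonempty, and for fixed $\mathcal F$ only finitely many of them are distinct. The sets $\bigcup_{n\ge k}K(\mathcal F,n)$ are therefore closed, and they decrease as $\mathcal F$ and $k$ increase. By compactness in $N$ they have a common point $x$.

Put $m(A)=1$ if $h_A(x)\ge b$, and $m(A)=0$ otherwise. On each finite $\mathcal F$, the function $m$ agrees with the point mass at $n$ for infinitely many $n$. So it is finitely additive, vanishes on finite sets and has $m(\omega)=1$, contrary to Lemma 1. ∎

It remains to pass from an $\ell^1$-family, whose signs are realized by measures, to an independent family, whose signs are realized by points. In ZFC this cannot in general be done without losing cardinality; compare the Corson compact spaces constructed from the continuum hypothesis in [2]. Here Lemma 2 supplies the measurability needed for the following two theorems of ZFC.

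Let $\rho$ be the completed coin-tossing measure on $2^\omega$, and let $\mathcal A$ be a nonempty uniformly bounded set of real functions on $2^\omega$. Denote by $D_k(a,b)$ the set of $(t_1,\dots,t_{2k})$ for which some $h\in\mathcal A$ has $h(t_j)\le a$ for $j\le k$ and $h(t_j)\ge b$ for $j>k$.

**Talagrand's theorem** ([22]; see also [7, 465M]). *Suppose that for all $a<b$ and every measurable $B$ with $\rho(B)>0$ there is $k\ge1$ such that $D_k(a,b)\cap B^{2k}$ has outer measure less than $\rho(B)^{2k}$. Then the members of $\mathcal A$ are measurable, and for almost every sequence $(t_j)$,*

$$\sup_{h\in\mathcal A}\Big|\frac1n\sum_{j=1}^nh(t_j)-\int h\,d\rho\Big|\longrightarrow0.\tag{3.1}$$

**Mycielski's theorem** [17]. *Given countably many Lebesgue null sets $Z_k\subset[0,1]^{n_k}$, there is a nonempty perfect set $P\subset[0,1]$ such that no tuple of distinct points of $P$ lies in any $Z_k$.*

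LEMMA 5. *$N$ contains no $\ell^1$-family for the supremum norm of $C(X)$.*

PROOF. Let $\{f_t\}\in N$ be such a family, and let $\mathcal A$ consist of the functions $t\mapsto f_t(x)$, $x\in X$. The function $t\mapsto\|f_t\|$ and the sets $D_k(a,b)$ formed from $\mathcal A$ are definable. Replace $f_t$ by $f_{c(t)}$, with $c$ from Lemma 2. We still have an $\ell^1$-family in $N$, and now $\mathcal A$ is uniformly bounded. Moreover $D_k(a,b)$ is measurable for all $k$ and all rational $a<b$, because the tuples with a repeated entry form a null set.

If $t_1,t_2,\dots$ are distinct, then by (2.1), for every $n$,

$$\sup_{h\in\mathcal A}\Big|\frac1n\sum_{j=1}^nh(t_j)-\frac1{2n}\sum_{j=1}^{2n}h(t_j)\Big|=\frac1{2n}\Big\|\sum_{j=1}^nf_{t_j}-\sum_{j=n+1}^{2n}f_{t_j}\Big\|\ge1.$$

So (3.1) fails almost surely. By Talagrand's theorem there are $a<b$ and a set $B$ of positive measure such that $D_k(a,b)$ has full outer measure in $B^{2k}$ for every $k$. We may take $B$ Borel. Moving $a$ and $b$ towards each other enlarges $D_k(a,b)$, so we may take them rational. Then each $B^{2k}\setminus D_k(a,b)$ is null.

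With its normalized measure, $B$ is Borel isomorphic to $[0,1]$ with Lebesgue measure. Mycielski's theorem thus gives a Borel injection $e:2^\omega\to B$ such that $(e(t_1),\dots,e(t_{2k}))\in D_k(a,b)$ for all $k$ and all distinct $t_1,\dots,t_{2k}$. Any two disjoint finite index sets can be enlarged to disjoint sets of equal size, so $\{f_{e(t)}\}$ is $(a,b)$-independent. Since $e$ is coded by a real, this family lies in $N$, contrary to Lemma 4. ∎

THEOREM 3. *The following statements hold in $N$.*

(A) *For every nonempty compact Hausdorff space $X$, the Mazur–Orlicz and Hahn–Banach theorems hold for all continuous sublinear functionals on $C(X)$. Both $P(X)$ and the dual unit ball of $C(X)$ are weak\* compact.*

(B) *Every consistent system* (1.1) *has a solution.*

PROOF. If $q\le K\|\cdot\|$ and $\{f_t\}$ is an $\ell^1$-family for $q$, then $\{Kf_t\}$ is one for the norm. By Lemma 5, no continuous sublinear functional on $C(X)$ has an $\ell^1$-family in $N$. So (A) follows from Theorem 2, since $P(X)=D(\max)$ and the dual ball is $D(\|\cdot\|)$.

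For (B), apply Corollary 1 to the functionals $\max$ on $C(X)$ and on $C(Y)$, with $\tau_1(i)=f_i$ and $\tau_2(i)=g_i$. Condition (2.3) is then (1.2). ∎

Together with Lemma 1, the two choices of $\mathbb P$ give:

COROLLARY 3. *If* ZF *is consistent, then so is* ZF + DC + (MS) + ¬HB. *If* ZFC *with an inaccessible cardinal is consistent, then* ZF + DC + (MS) *is consistent with the statement that all sets of reals are Lebesgue measurable and have the Baire property.*

REMARKS. (i) Replacing $g_i$ by $\gamma g_i$ shows that in $N$ the admissible multipliers $\gamma\ge0$ of [13, Section 3] are described by the same criterion as in ZFC.

(ii) By (A), in $N$ every probability measure lifts along a continuous surjection of compact Hausdorff spaces. By (B), every continuous map $\phi:X\to X$ has an invariant probability measure. Indeed the system $\int(f\circ\phi-f)\,d\mu\le0$, $f\in C(X)$, is consistent, as one sees at a maximum point of $f$. This holds although $N$ contains no Banach limit.

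## 4. A duality gap under dependent choice

We now show that (MS) does require a choice principle beyond dependent choice, even if approximate solutions are accepted. As usual, $\mathrm{DC}_\eta$ denotes dependent choice for sequences of length $\eta$, so that $\mathrm{DC}_\omega$ is DC.

THEOREM 4. *Let $\theta$ be an uncountable regular cardinal of $L$. There is a generic extension of $L$, preserving the cardinals up to $\theta$, with an inner model $N_\theta$ of* ZF *in which $\mathrm{DC}_\eta$ holds for all infinite cardinals $\eta<\theta$ and the following is true. There are a nonempty compact Hausdorff space $X$ and functions $f_t\in C(X)$, $t\in T$, such that*

$$\min_X\sum_{k=1}^n\lambda_kf_{t_k}\le0\qquad\text{for all }t_1,\dots,t_n\in T,\ \lambda_1,\dots,\lambda_n\ge0,\tag{4.1}$$

*while*

$$\sup_{t\in T}\int_Xf_t\,d\mu=\frac12\qquad\text{for all }\mu\in P(X).\tag{4.2}$$

*In particular* (MS) *fails in $N_\theta$, with $Y$ a point and all $g_t=0$.*

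The construction starts from a group action in which every orbit accumulates at a fixed point, while a certain measure cannot be pushed towards that point.

Work in $L$. Let $\mathbf 0\in2^\omega$ be the zero sequence, and let $Z$ be the compactification of $(2^\omega\setminus\{\mathbf 0\})\times2^\omega$ by one point $o$. Let $\Gamma$ be the group of homeomorphisms of $Z$ which fix $o$ and have the form $(d,e)\mapsto(\phi(d),\psi(e))$. Here $\phi$ is a homeomorphism of $2^\omega$ fixing $\mathbf 0$ and preserving $\rho$, and $\psi$ is any homeomorphism of $2^\omega$. The set $B=\{(d,e):d(0)=1\}$ is clopen in $Z$.

LEMMA 6. (i) *The closure of every $\Gamma$-orbit contains $o$.*

(ii) *The probability measure $\rho\times\rho$ on $Z$ gives mass $1/2$ to $\gamma^{-1}B$ for every $\gamma\in\Gamma$.*

(iii) *Every $\Gamma$-invariant probability measure $\nu$ on $Z$ has $\nu(B)=0$.*

PROOF. If $d\ne\mathbf 0$ and $n$ is large, exchanging the prefixes $d|n$ and $0^{n-1}1$ is an admissible $\phi$. The resulting images of $d$ tend to $\mathbf 0$, which proves (i). Statement (ii) holds because $\phi$ preserves $\rho$.

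Any nonempty proper clopen subset of $2^\omega$ can be carried onto any other by a homeomorphism. So $\nu\{(d,e)\in B:e\in A\}$ has the same value $r$ for all such sets $A$. Partitions into two and into three of them give $\nu(B)=2r=3r$, which proves (iii). ∎

The model is of the usual Jech–Sochor type (see [10]). Let $H$ be generic over $L$ for the poset of partial functions from $\theta\times\Gamma\times\theta$ to $2$ of size less than $\theta$. This poset adds no sequences of length less than $\theta$ of elements of $L$. In particular the reals, $Z$, $\Gamma$ and $C(Z)$ are unchanged. From now on we argue in $L[H]$.

For $\beta<\theta$ and $\gamma\in\Gamma$, let $c_{\beta,\gamma}\in2^\theta$ be the corresponding generic function. Let $a_{\beta,\gamma}$ be the set of elements of $2^\theta$ differing from it in fewer than $\theta$ places. By genericity these sets are distinct. Put

$$T_\beta=\{a_{\beta,\gamma}:\gamma\in\Gamma\},\qquad T=\bigcup_{\beta<\theta}T_\beta,\qquad\delta\cdot a_{\beta,\gamma}=a_{\beta,\delta\gamma}\quad(\delta\in\Gamma).$$

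Let $\mathcal T$ be the pair formed by the sequence $(T_\beta)$ and this action. Let $S$ be the set of sequences of length less than $\theta$ whose terms belong to members of $T$. Define $N_\theta$ to be the class of sets hereditarily definable in $L[H]$ from $\mathcal T$, a member of $S$, and ordinals.

Since $S$ is definable from $\mathcal T$ and closed under concatenation, $N_\theta$ is an inner model of ZF containing $\mathcal T$. A concatenation of fewer than $\theta$ members of $S$ is in $S$, and a sequence of fewer than $\theta$ ordinals is in $L$. Hence $N_\theta$ is closed in $L[H]$ under sequences of length less than $\theta$, and so it satisfies $\mathrm{DC}_\eta$ for $\eta<\theta$.

Write $\mathbf a=(a_{\beta,1})_{\beta<\theta}$. Let $\Sigma_\alpha$ be the set of $\sigma\in\Gamma^\theta$ such that $\sigma_\beta=1$ for all $\beta<\alpha$ and for all but finitely many $\beta$. It acts coordinatewise on $\mathbf a$ and on $Z^\theta$.

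LEMMA 7. *For each $w\in N_\theta$ there is $\alpha<\theta$ such that, for every formula $\varphi$, every $v\in L$ and every $\sigma\in\Sigma_\alpha$,*

$$L[H]\models\varphi(w,\mathcal T,\mathbf a,v)\quad\Longleftrightarrow\quad L[H]\models\varphi(w,\mathcal T,\sigma\mathbf a,v).$$

PROOF. Write $H|\alpha$ for $(c_{\beta,\gamma})_{\beta<\alpha,\gamma\in\Gamma}$. A member of $S$ is obtained from some $H|\alpha$, $\alpha<\theta$, by a list of indices and modifications which belongs to $L$. So $w$ is definable from $\mathcal T$, ordinals and some $H|\alpha$. Insert this definition in the left hand statement, and suppose that the statement is true. Then it is forced by some $p\in H$.

Form a new array by putting $c_{\beta,\gamma\sigma_\beta}$ in place of $c_{\beta,\gamma}$ and then overwriting with $p$. The set of overwritten values that actually change has size less than $\theta$, so it is in $L$. The new array therefore comes from the image $H'$ of $H$ under an automorphism of the poset lying in $L$. Thus $H'$ is generic, $p\in H'$ and $L[H']=L[H]$.

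We have $H'|\alpha=H|\alpha$, and the classes computed from $H'$ are $a'_{\beta,\gamma}=a_{\beta,\gamma\sigma_\beta}$. As left and right multiplication commute, $H'$ yields the same $\mathcal T$, and hence the same $w$. It yields $\sigma\mathbf a$ in place of $\mathbf a$. Since $p\in H'$, the right hand statement follows. For the converse use $\neg\varphi$. ∎

PROOF OF THEOREM 4. Let $\overline X\subset Z^T$ be the set of all maps $x\in L[H]$ with $x(\gamma t)=\gamma x(t)$ for $\gamma\in\Gamma$ and $t\in T$. The map

$$\pi_{\mathbf a}:\overline X\to Z^\theta,\qquad\pi_{\mathbf a}(x)=(x(a_{\beta,1}))_{\beta<\theta},$$

is a homeomorphism. The map defined in the same way from $\sigma\mathbf a$ is $\sigma\circ\pi_{\mathbf a}$.

Let $X=\overline X\cap N_\theta$. In $N_\theta$ this is a Hausdorff space under pointwise convergence. We have

$$x\in X\quad\text{whenever }x\in\overline X\text{ and }\pi_{\mathbf a}(x)\text{ is eventually equal to }o.\tag{4.3}$$

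Indeed, if the coordinates from $\alpha$ on equal $o$, then $x$ is definable from $\mathcal T$, the member $(c_{\beta,1})_{\beta<\alpha}$ of $S$, and the sequence $\pi_{\mathbf a}(x)|\alpha\in L$.

*We show that $X$ is compact in $N_\theta$.* Let $\mathcal F\in N_\theta$ be a family of closed subsets of $X$ with the finite intersection property. The intersection $C$ of their closures in $\overline X$ is nonempty. Put $K=\pi_{\mathbf a}(C)$, and take $\alpha$ from Lemma 7 for $w=\mathcal F$.

A basic open subset $U$ of $Z^\theta$ has a code in $L$, and $K\cap U\ne\emptyset$ is a statement about $\mathcal F$, $\mathcal T$, $\mathbf a$ and that code. Hence for $\sigma\in\Sigma_\alpha$ the closed sets $K$ and $\sigma K$ meet the same basic open sets, and so they are equal.

By Lemma 6(i), a point of $K$ therefore stays in $K$ when one coordinate $\beta\ge\alpha$ is replaced by $o$. The same then holds for finitely many such coordinates and, since $K$ is closed, for all of them at once. By (4.3), $C$ contains a point of $X$. This point lies in every member of $\mathcal F$, as these are closed in $X$.

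Now define

$$f_t(x)=\tfrac12-1_B(x(t)),\qquad t\in T,\ x\in X.$$

These functions are continuous, and the family belongs to $N_\theta$.

*We verify* (4.1). For $t=a_{\beta,\gamma}$ we have $x(t)=\gamma\,x(a_{\beta,1})$. So $\sum_k\lambda_kf_{t_k}$ depends on finitely many coordinates of $\pi_{\mathbf a}(x)$. Give these coordinates independent distributions $\rho\times\rho$. By Lemma 6(ii) the mean of the sum is zero, so the sum is nonpositive for some choice of these coordinates. Setting all other coordinates equal to $o$ gives a point of $X$, by (4.3).

*We verify* (4.2). Let $\mu\in P(X)$ in $N_\theta$, take $\alpha$ from Lemma 7 for $w=\mu$, and put $t=a_{\alpha,1}$. Define a probability measure on $Z$ by

$$\nu(h)=\int_Xh(x(t))\,d\mu(x),\qquad h\in C(Z).$$

Both $h$ and the number $\nu(h)$ are in $L$. Lemma 7, applied to this equation with $\sigma_\alpha=\gamma$, gives $\nu(h\circ\gamma)=\nu(h)$ for every $\gamma\in\Gamma$. By Lemma 6(iii), $\nu(B)=0$, that is, $\int f_t\,d\mu=1/2$. All the functions of the family are at most $1/2$, so (4.2) follows. ∎

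Taking $\theta=\omega_1^L$ and using Corollary 3, we obtain the answer to the question of Section 1.

COROLLARY 4. *If* ZF *is consistent, then over* ZF + DC *the statement* (MS) *is unprovable and strictly weaker than the Hahn–Banach theorem.*

REMARKS. (i) By (4.1) and (4.2), the two sides of the minimax formula [13, Theorem 3] differ by at least $1/2$ in $N_\theta$. In the notation of [13, Section 4], the objective $f(t,x)=f_t(x)$ with the constant constraint $g=-1$ satisfies Slater's condition and has $-1/2\le u^*\le0$ and $v=1/2$. So the Lagrangian duality theorem [13, Theorem 9] fails in $N_\theta$ as well.

(ii) The system in Theorem 4 is uncountable. We do not know whether ZF + DC proves (MS) for countable systems on arbitrary compact Hausdorff spaces.

## References

[1] E. Albius and M. Morillon, *Uniform smoothness entails Hahn–Banach*, Quaest. Math. **24** (2001), 425–439.

[2] S. Argyros, S. Mercourakis and S. Negrepontis, *Functional-analytic properties of Corson-compact spaces*, Studia Math. **89** (1988), 197–229.

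[3] B. Blackadar and I. Farah, *Set-theoretic absoluteness for analysts and separable C\*-algebras without Choice*, arXiv:2602.15812.

[4] J. Dodu and M. Morillon, *The Hahn–Banach property and the axiom of choice*, Math. Logic Quart. **45** (1999), 299–314.

[5] M. Foreman and F. Wehrung, *The Hahn–Banach theorem implies the existence of a non-Lebesgue measurable set*, Fund. Math. **138** (1991), 13–19.

[6] J. Fossy and M. Morillon, *The Baire category property and some notions of compactness*, J. London Math. Soc. (2) **57** (1998), 1–19.

[7] D. H. Fremlin, *Measure Theory, Vol. 4: Topological Measure Spaces*, Torres Fremlin, Colchester, 2003.

[8] D. Gale, *A geometric duality theorem with economic applications*, Rev. Economic Studies **34** (1967), 19–24.

[9] H. Horowitz and S. Todorcevic, *Compact sets of Baire class one functions and maximal almost disjoint families*, arXiv:1905.05898.

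[10] T. Jech, *The Axiom of Choice*, North-Holland, Amsterdam, 1973.

[11] T. Jech, *Set Theory*, third edition, Springer, Berlin, 2003.

[12] P. B. Larson and J. Zapletal, *Geometric Set Theory*, Amer. Math. Soc., Providence, 2020.

[13] F.-C. Liu, *Measure solutions of systems of inequalities*, Topol. Methods Nonlinear Anal. **2** (1993), 317–331.

[14] W. A. J. Luxemburg, *Reduced powers of the real number system and equivalents of the Hahn–Banach extension theorem*, Applications of Model Theory to Algebra, Analysis, and Probability, Holt, Rinehart and Winston, New York, 1969, 123–137.

[15] S. Mazur and W. Orlicz, *Sur les espaces métriques linéaires* (II), Studia Math. **13** (1953), 137–179.

[16] M. Morillon, *Countable choice and compactness*, arXiv:0803.3131.

[17] J. Mycielski, *Algebraic independence and measure*, Fund. Math. **61** (1967), 165–169.

[18] D. Pincus and R. M. Solovay, *Definability of measures and ultrafilters*, J. Symbolic Logic **42** (1977), 179–190.

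[19] V. Pták, *On a theorem of Mazur and Orlicz*, Studia Math. **15** (1956), 365–366.

[20] H. P. Rosenthal, *A characterization of Banach spaces containing $\ell^1$*, Proc. Nat. Acad. Sci. U.S.A. **71** (1974), 2411–2413.

[21] R. M. Solovay, *A model of set-theory in which every set of reals is Lebesgue measurable*, Ann. of Math. (2) **92** (1970), 1–56.

[22] M. Talagrand, *The Glivenko–Cantelli problem*, Ann. Probab. **15** (1987), 837–870.

[23] J. Zapletal, *Independence relations in the Solovay model I*, arXiv:2508.06449.
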